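\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist{itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dc}{\operatorname{dc}}
\newcommand{\Cheb}{\operatorname{Cheb}}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Zcal}{\mathcal Z}
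\newcommand{\Lcal}{\mathcal L}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cnt}[2]{\lvert#1\rvert_{#2}}
\newcommand{\vx}{\mathbf x}
\newcommand{\ox}{\overline{\mathbf x}}
\newcommand{\vu}{\mathbf u}
\newcommand{\vz}{\mathbf z}
\newcommand{\vw}{\mathbf w}
\newcommand{\va}{\mathbf a}
\newcommand{\vg}{\mathbf g}
\newcommand{\vzero}{\mathbf 0}
\newcommand{\vone}{\mathbf 1}
\newcommand{\vphi}{\boldsymbol\phi}

\title{A Short Proof of the Distribution-Free Separation\\ Between Learned and Fixed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned features can be superpolynomially more efficient than fixed ones, even when nothing is assumed about the input distribution. \citet{Barzilai} showed this by proving that a gradient-trained two-layer ReLU network learns a class of dimension complexity $2^{\Omega(m)}$ to error $\varepsilon$ in time $\exp(O(m^{2/3}\log^2(m/\varepsilon)))$.

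We give a short, elementary proof of that theorem, for the same algorithm and hyperparameters. The idea is to weight each trained neuron by a sine of its initial bias. Averaging over the bias then turns the neuron into a random Fourier feature that is switched off outside a learned region, and an explicit sum of sines recovers each conjunction of the target. These two calculations replace the spectral analysis of the ReLU kernel and the discretization of the biases in the original proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

Why can a single gradient step give a neural network an advantage over every fixed feature map, with no assumption on the input distribution? The cost of fixed features is measured by the \emph{dimension complexity} $\dc(\Hcal)$ of a class $\Hcal$: the least dimension of an embedding of the domain under which every member of $\Hcal$ is the sign of a linear function \citep{BenDavid}. \citet{FKS} asked whether a class that natural gradient methods learn efficiently under all distributions must have small dimension complexity. \citet{Patel} refuted the statistical query version of this statement, using a class of read-once DNFs. \citet{Barzilai} then showed that the same class is learned by a two-layer ReLU network, trained by one noisy signSGD step on the hidden layer followed by SGD on the output layer.

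The hard part of Barzilai's proof is to show that the trained hidden layer admits good output weights. That proof first represents low-degree polynomials by Gaussian ReLU features. To do so, it diagonalizes the arc-cosine kernel \citep{ChoSaul} in the Walsh basis, bounds the eigenvalues from below through a power series, treats the constant term separately, and renormalizes after a radial truncation. It then transfers the representation to the trained neurons by an alternating sum over biases lying exponentially close to a grid \citep[Section~5.3 and Appendices~B.4--B.5]{Barzilai}.

\paragraph{Our contribution.}
We prove the same theorem (Theorem~\ref{thm:main}) with none of these steps. In their place we use a one-variable integral (Lemma~\ref{lem:bias}) and the formula for $\E[\sin X\sin Y]$ with $X,Y$ jointly Gaussian. The resulting output weights have a closed form. We also carry out the whole analysis in expectation, which removes the union bound over subsets of the batch, the conditioning on success events, and the auxiliary hinge loss. The proof is self-contained apart from textbook properties of Gaussians and Chebyshev polynomials. As in the original paper, the theorem and a known sign-rank bound give the following separation.

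\begin{corollary}[\citealp{Barzilai}]\label{cor:separation}
Fix $\varepsilon\in(0,1/4)$. For all large enough $R$, some binary class $\Hcal$ with $\dc(\Hcal)\ge R^{\Omega((\log R)^{1/3})}$ is learned by Algorithm~\ref{alg:training} within time $R$, distribution-free and to expected error $\varepsilon$.
\end{corollary}

Sections~\ref{sec:setting} and~\ref{sec:main} recall the model and the theorem. Section~\ref{sec:overview} explains the argument, and Section~\ref{sec:proof} gives it in full. The appendix lists the hyperparameters and checks four inequalities between them.

\subsection{Related work}\label{sec:related}

\paragraph{Distribution-free separations.}
We keep the outline of \citet{Barzilai}. In particular, that paper is the source of the observation that noise turns some neurons into counters (Lemma~\ref{lem:counter}), the greedy choice of samples in Lemma~\ref{lem:compression}, the plan of multiplying a cutoff by a Chebyshev approximation, and the final averaging and SGD steps. We reprove everything that we use. \citet{CLW} have since obtained a separation for ordinary SGD. Their theorem concerns a different class and networks of growing depth, and does not imply Theorem~\ref{thm:main}.

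\paragraph{Conjunction learning.}
Approximating conjunctions by Chebyshev polynomials is classical \citep{NisanSzegedy}, and \citet{KlivansServedio} summed such approximations to learn DNFs. Lowering the degree by restricting to inputs that violate few literals underlies the agnostic learners of \citet{DKR} and \citet{CPS}. Our analysis of the greedy choice is a simple case of online-to-batch conversion \citep[cf.][]{Littlestone}.

\paragraph{Sinusoids and random features.}
Writing a sinusoid as a mixture of shifted ReLUs is a known tool in approximation theory \citep{KlusowskiBarron,BreslerNagaraj,HSSV}, and the Gaussian identity \eqref{eq:sinh} is a variant of the one behind random Fourier features \citep{RahimiRecht}. What we add is the observation that a sinusoid of period one separates the integer count learned by a neuron from its small random initialization, and yields the required cutoff at the same time.

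\section{Setting}\label{sec:setting}

The class, the network, and the algorithm are those of \citet{Barzilai}.

\paragraph{General notation.}
We write $[m]=\{1,\ldots,m\}$, $\norm{\cdot}$ for the Euclidean norm, $\ind[\cdot]$ for an indicator, $\vone$ for the all-ones vector, and $\vone_{\Zcal}$ for the indicator vector of a set $\Zcal$. The activation is $\relu(t)=\max\{t,0\}$. We take $\relu'(0)=0$ and $\sign(0)=0$, and apply $\sign$ to vectors entry by entry.

\paragraph{Distribution-free learning.}
A learner receives i.i.d.\ examples $(\vx,h^\star(\vx))$ with $\vx\sim\Dcal$ and returns a classifier $\hat h$. It learns $\Hcal$ \emph{distribution-free to expected error $\varepsilon$} if $\E\,\Prob_{\vx\sim\Dcal}[\hat h(\vx)\ne h^\star(\vx)]\le\varepsilon$ for all $\Dcal$ and all $h^\star\in\Hcal$, where $\E$ averages over the examples and the learner's random choices.

\paragraph{The hypothesis class.}
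For $m\ge2$, an input $\vx\in\Xcal_m:=\{0,1\}^{m^3}$ consists of blocks $\vx_1,\ldots,\vx_m\in\{0,1\}^{m^2}$. The $2m^2$ coordinates of $\ox_i:=(\vx_i,\vone-\vx_i)$ are the \emph{literals} of block $i$, and those equal to one are \emph{active}. Thus $\ip{\vone}{\ox_i}=\norm{\ox_i}^2=m^2$. For $\Zcal\subseteq[2m^2]$, let
\[
 \cnt{\vx_i}{\Zcal}:=\ip{\vone_{\Zcal}}{\ox_i}
\]
count the active literals in $\Zcal$. A conjunction on block $i$ has the form $\psi_i(\vx)=\ind[\cnt{\vx_i}{V_i}=0]$, where the set $V_i$ of \emph{violating literals} does not contain both a bit and its negation. The class $\Hcal_m$ consists of all functions
\[
 h^\star(\vx)=2\max_{i\in[m]}\psi_i(\vx)-1
\]
with one conjunction per block. The next result is needed only for Corollary~\ref{cor:separation}.

\begin{proposition}[\citealp{RS}; {\citealp[Claim~6]{Patel}}]\label{prop:dc}
$\dc(\Hcal_m)\ge2^{\Omega(m)}$.
\end{proposition}

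\paragraph{The network.}
Each block feeds $J$ neurons, and the network computes
\[
 F(\vx)=a_0+\sum_{i=1}^m\sum_{j=1}^Ja_{ij}\relu(\ip{\vw_{ij}}{\ox_i}+b_{ij}).
\]
There are $P=1+mJ(2m^2+2)$ parameters, and $\va:=(a_0,(a_{ij})_{i,j})$ denotes the output layer. Initially $a_0^{(0)}=0$, and the other parameters are independent with
\begin{equation}\label{eq:init}
 \vw_{ij}^{(0)}\sim N(\vzero,\kappa^2I_{2m^2}),\qquad
 b_{ij}^{(0)}\sim\operatorname{Unif}[-2m^2,2m^2],\qquad
 a_{ij}^{(0)}\sim\operatorname{Unif}\{\pm1/\sqrt{mJ}\}.
\end{equation}

\paragraph{Training algorithm.}
Algorithm~\ref{alg:training} uses the logistic loss $\ell(y,f)=\log(1+e^{-yf})$ and $n=B+T$ examples. Its hyperparameters, listed in Table~\ref{tab:params} in the appendix, are functions of $m$, $\varepsilon$, and a sufficiently large universal constant $C_0$.

\begin{algorithm}[ht]
\caption{The two-stage training procedure of \citet{Barzilai}}\label{alg:training}
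Draw the initial parameters according to \eqref{eq:init}.

\textbf{Stage 1 (hidden layer).}
\begin{enumerate}[leftmargin=*]
\item Take examples $(\vx^{(u)},y^{(u)})_{u\in[B]}$ and independent noise $\xi_{uij}\sim N(0,\sigma^2)$ for all $u,i,j$. Let $F^{(u)}$ be the network's value at $\vx^{(u)}$ when each $b_{ij}$ is replaced by $b_{ij}+\xi_{uij}$, and let $\widehat L_0:=\frac1B\sum_u\ell(y^{(u)},F^{(u)})$.
\item With derivatives evaluated at the initial parameters, set
\[
 \vw_{ij}^{(1)}:=\vw_{ij}^{(0)}-\sign(\nabla_{\vw_{ij}}\widehat L_0),\qquad
 b_{ij}^{(1)}:=b_{ij}^{(0)}-\sign(\partial_{b_{ij}}\widehat L_0).
\]
The trained features are $\phi_{ij}(\vx):=\relu(\ip{\vw_{ij}^{(1)}}{\ox_i}+b_{ij}^{(1)})$ and $\vphi:=(1,(\phi_{ij})_{i,j})$.
\end{enumerate}
\textbf{Stage 2 (output layer).}
\begin{enumerate}[leftmargin=*,start=3]
\item Start from $\va^{(1)}:=\va^{(0)}$. At step $t\in[T]$, take a new example $(\vx'_t,y'_t)$, let $\vg_t$ be the gradient of $\va\mapsto\ell(y'_t,\ip{\va}{\vphi(\vx'_t)})$ at $\va^{(t)}$, and let $\va^{(t+1)}$ be the Euclidean projection of $\va^{(t)}-\eta\vg_t$ onto the ball $\norm{\va}\le R_{\mathrm{out}}$.
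\item With $\va^{\mathrm{avg}}:=\frac1T\sum_{t=1}^T\va^{(t)}$, output $\hat h(\vx):=2\cdot\ind[\ip{\va^{\mathrm{avg}}}{\vphi(\vx)}\ge0]-1$.
\end{enumerate}
\end{algorithm}

\section{Main Results}\label{sec:main}

\begin{theorem}[\citealp{Barzilai}]\label{thm:main}
Let $m\ge2$ and $\varepsilon\in(0,1/4)$, and choose the hyperparameters by Table~\ref{tab:params}. Then Algorithm~\ref{alg:training} learns $\Hcal_m$ distribution-free to expected error $\varepsilon$. It performs $O(Pn)$ arithmetic operations, and its parameter count $P$ and sample size $n$ satisfy
\[
 Pn\le\exp\bigl(O(m^{2/3}\log^2(m/\varepsilon))\bigr).
\]
\end{theorem}

The new proof occupies Section~\ref{sec:proof}. For completeness, we first recall how the separation follows.

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
Use $\Hcal_m$ with $m=\lfloor(\log R)^{4/3}\rfloor$. The logarithm of the running time is at most $(\log R)^{8/9+o(1)}$ by Theorem~\ref{thm:main}, while $\log\dc(\Hcal_m)=\Omega((\log R)^{4/3})$ by Proposition~\ref{prop:dc}.
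\end{proof}

\section{Proof Overview}\label{sec:overview}

The function $-1+2\sum_i\psi_i$ classifies every input with margin at least one, and Stage~2 is convex. The task is therefore to approximate each $\psi_i$ by a combination of the trained neurons of block $i$.

Let $r\approx m^{4/3}$. Some $O(m^{2/3})$ positive examples in the batch determine a set of literals $\Zcal_i\supseteq V_i$ such that inputs satisfying $\psi_i$ rarely have $\cnt{\vx_i}{\Zcal_i}>r$. The noise occasionally makes a neuron fire on exactly these examples. After the sign step, such a neuron computes
\[
 \relu(\beta-q+\zeta),\qquad q=\cnt{\vx_i}{\Zcal_i},\qquad\zeta=\ip{\vw}{\ox_i},
\]
where $\beta$ is a uniform bias and $\vw$ is the Gaussian initialization. Up to this point we follow \citet{Barzilai}.

Now $q$ is an integer and $\zeta$ is small. We weight the neuron by $\sin(2\pi\beta)$ and integrate over $\beta\in[-\frac14,r+\frac34]$. If $q>r$, the neuron is off on the whole interval. If $q\le r$, the integral does not depend on $q$, because the weight has period one. Up to a constant factor, the result is exactly
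\[
 \ind[q\le r]\,\bigl(\sin(2\pi\ip{\vw}{\ox_i})-1\bigr).
\]

Next we weight by $\sin(2\pi\omega\ip{\vw}{\vz})$, for an integer $\omega$ and a vector $\vz$, and average over $\vw$. The term $-1$ cancels by symmetry, and the sine becomes a multiple of $\sinh(\omega\gamma\ip{\vz}{\ox_i})$, where $\gamma=4\pi^2\kappa^2$. Combining the frequencies $|\omega|\le k$ thus gives any odd polynomial of degree $k$ in $\sinh(\gamma\ip{\vz}{\ox_i})$. We choose $\vz$ so that $\ip{\vz}{\ox_i}=r+1-\cnt{\vx_i}{V_i}$. When $q\le r$, this equals $r+1$ if $\psi_i$ holds and lies in $[1,r]$ otherwise. A Chebyshev polynomial of degree $O(\sqrt r\log(m/\varepsilon))$ separates the two cases.

The steps appear in the following order.
\begin{itemize}
\item Section~\ref{sec:counters} computes the effect of the sign step.
\item Section~\ref{sec:samples} selects the examples that define $\Zcal_i$.
\item Section~\ref{sec:sines} carries out the two averages.
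\item Section~\ref{sec:output} passes to finite width and analyzes Stage~2.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Throughout, the distribution $\Dcal$ and the target $h^\star$, with its conjunctions $\psi_i$ and sets $V_i$, are fixed. Put
\[
 \delta:=\frac{\varepsilon^2}{100m},\qquad r:=\lfloor m^{4/3}\rfloor,\qquad s:=2m^{2/3},\qquad\gamma:=4\pi^2\kappa^2.
\]
Since $m\ge2$, we have $r<\frac23m^2$ and $r+1\le m^2$. Let $k$ be the least odd integer with $k\ge\sqrt r\log_2(2/\delta)$. Our coefficient bounds will be
\[
 \Lambda:=e\,(3/\gamma)^k,\qquad v_{\max}:=64\pi^2m^2\Lambda B^{4C_0^2s}.
\]
Appendix~\ref{app:parameters} checks by substitution that
\begin{equation}\label{eq:params}
 s\le\delta B,\qquad
 2\gamma m^2k^2\le1,\qquad
 2^{m^2+1}e^{-1/(32\kappa^2m^2)}\Lambda\le\delta,\qquad
 4m^2v_{\max}\le\delta\sqrt J.
\end{equation}

\subsection{Stage 1 produces counters}\label{sec:counters}

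In this subsection, fix the batch, a block $i$, and a set $\Ucal\subseteq[B]$ of at most $s$ examples, all labeled $+1$. Let $\Zcal_i(\Ucal)$ consist of the literals of block $i$ that are active in no example of $\Ucal$. Write
\[
 \beta_{ij}:=b_{ij}^{(0)}+m^2+1,\qquad
 I:=[-\tfrac14,r+\tfrac34],\qquad
 W:=\{\vw:|\ip{\vw}{\ox_i}|\le\tfrac14\text{ for all }\vx\in\Xcal_m\}.
\]
The variable $\beta_{ij}$ is uniform on $[1-m^2,3m^2+1]$, so it has density $1/(4m^2)$ on $I$.

\begin{definition}[Useful neuron]\label{def:useful}
Let $E_{ij}$ be the event that $a_{ij}^{(0)}>0$, that $\xi_{uij}>2m^2$ for all $u\in\Ucal$, and that $\xi_{uij}\le m^2/3$ for all $u\notin\Ucal$. Call neuron $(i,j)$ \emph{useful} if $E_{ij}$ occurs, $\beta_{ij}\in I$, and $\vw_{ij}^{(0)}\in W$.
\end{definition}

\begin{lemma}[Counters]\label{lem:counter}
The probability $p_i:=\Prob[E_{ij}]$ is at least $\frac14B^{-4C_0^2s}$. Every useful neuron satisfies
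\begin{equation}\label{eq:counter}
 \phi_{ij}(\vx)=\relu\bigl(\beta_{ij}-\cnt{\vx_i}{\Zcal_i(\Ucal)}+\ip{\vw_{ij}^{(0)}}{\ox_i}\bigr)
 \qquad\text{for all }\vx\in\Xcal_m.
\end{equation}
\end{lemma}
\begin{proof}
A standard Gaussian exceeds $t\ge4$ with probability between $e^{-t^2}$ and $e^{-t^2/2}$; for the lower bound, integrate its density over $[t,t+1]$. Since $m^2/\sigma=C_0\sqrt{\log B}$,
\[
 \Prob[\xi_{uij}>2m^2]\ge B^{-4C_0^2},\qquad
 \Prob[\xi_{uij}>m^2/3]\le B^{-C_0^2/18}\le\frac1{2B}.
\]
Independence and a union bound over $u\notin\Ucal$ give $p_i\ge\frac12\cdot B^{-4C_0^2s}\cdot\frac12$.

Before the update and without noise, the preactivation of a useful neuron on any input lies in $[-m^2-\frac32,\,r-m^2]\subseteq(-2m^2,-m^2/3)$. With noise, the neuron therefore fires on example $u$ exactly when $u\in\Ucal$. These examples have label $+1$, so
\[
 (\nabla_{\vw_{ij}}\widehat L_0,\ \partial_{b_{ij}}\widehat L_0)
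 =-\sum_{u\in\Ucal}\frac{a_{ij}^{(0)}}{B(1+e^{F^{(u)}})}\,(\ox_i^{(u)},\,1),
\]
and every fraction is positive. If $\Ucal\ne\emptyset$, the sign step thus adds $\vone-\vone_{\Zcal_i(\Ucal)}$ to the weights and $1$ to the bias. This raises the preactivation by $m^2-\cnt{\vx_i}{\Zcal_i(\Ucal)}+1$, proving \eqref{eq:counter}. If $\Ucal=\emptyset$, the neuron does not move and $\cnt{\vx_i}{\Zcal_i(\Ucal)}=m^2\ge r+1$, so both sides of \eqref{eq:counter} are zero.
\end{proof}

\subsection{Choosing the examples}\label{sec:samples}

\begin{lemma}[Compression in expectation]\label{lem:compression}
For each block $i$ there is a set $\Ucal_i\subseteq[B]$ of at most $s$ positively labeled examples, determined by the batch, such that $\Zcal_i:=\Zcal_i(\Ucal_i)$ contains $V_i$ and
\[
 \Prob\bigl[\psi_i(\vx)=1,\ \cnt{\vx_i}{\Zcal_i}>r\bigr]\le\delta.
\]
Here the probability is over both the batch and an independent $\vx\sim\Dcal$.
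\end{lemma}
\begin{proof}
Read the batch in order. Let $\Zcal^{(u)}$ be the set of literals of block $i$ active in none of the examples kept before step $u$. Keep example $u$ if $\psi_i(\vx^{(u)})=1$ and $\cnt{\vx_i^{(u)}}{\Zcal^{(u)}}>r$, and let $\Ucal_i$ be the set of kept examples. Each of them removes at least $r+1>m^{4/3}$ of the $2m^2$ literals, so $|\Ucal_i|\le s$. Each satisfies $\psi_i$, so it has label $+1$ and removes nothing from $V_i$.

The set $\Zcal^{(u)}$ contains $\Zcal_i$ and is independent of both $\vx$ and $\vx^{(u)}$. Hence, for every $u$,
\[
 \Prob\bigl[\psi_i(\vx)=1,\ \cnt{\vx_i}{\Zcal_i}>r\bigr]
 \le\Prob\bigl[\psi_i(\vx)=1,\ \cnt{\vx_i}{\Zcal^{(u)}}>r\bigr]
 =\Prob[u\in\Ucal_i].
\]
The average of the right side over $u$ is $\E|\Ucal_i|/B\le s/B\le\delta$.
\end{proof}

From now on, Definition~\ref{def:useful} and Lemma~\ref{lem:counter} are applied to block $i$ with $\Ucal=\Ucal_i$.

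\subsection{Sine weights turn counters into conjunctions}\label{sec:sines}

\begin{lemma}[Averaging over the bias]\label{lem:bias}
If $q\ge0$ is an integer and $|\zeta|\le\frac14$, then
\[
 4\pi^2\int_I\sin(2\pi\beta)\relu(\beta-q+\zeta)\,d\beta=\ind[q\le r]\,\bigl(\sin(2\pi\zeta)-1\bigr).
\]
\end{lemma}
\begin{proof}
Put $t:=q-\zeta$. If $q>r$, then $t\ge r+\frac34$ and the integrand vanishes. Otherwise $t\in I$, and the left side equals
\[
 \Bigl[\sin(2\pi\beta)-2\pi(\beta-t)\cos(2\pi\beta)\Bigr]_{\beta=t}^{\beta=r+3/4}
 =-1-\sin(2\pi t)=\sin(2\pi\zeta)-1.\qedhere
\]
\end{proof}

In the rest of this subsection, $\vw\sim N(\vzero,\kappa^2I_{2m^2})$. The Gaussian characteristic function gives $\E\cos(2\pi\ip{\vw}{\vu})=e^{-\gamma\norm{\vu}^2/2}$. Since $2\sin X\sin Y=\cos(X-Y)-\cos(X+Y)$, all vectors $\vu,\vu'$ satisfy
\begin{equation}\label{eq:sinh}
 \E\bigl[\sin(2\pi\ip{\vw}{\vu})\sin(2\pi\ip{\vw}{\vu'})\bigr]
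 =e^{-\gamma(\norm{\vu}^2+\norm{\vu'}^2)/2}\sinh(\gamma\ip{\vu}{\vu'}).
\end{equation}

\begin{lemma}[Averaging over the weights]\label{lem:weights}
For each block $i$ there is an odd function $\alpha_i:\R^{2m^2}\to[-\Lambda,\Lambda]$ such that
\[
 \bigl|\E[\alpha_i(\vw)\sin(2\pi\ip{\vw}{\ox_i})]-\psi_i(\vx)\bigr|\le\delta
 \qquad\text{whenever }\cnt{\vx_i}{V_i}\le r.
\]
\end{lemma}
\begin{proof}
The Chebyshev polynomials are given by $\Cheb_0(y)=1$, $\Cheb_1(y)=y$, and $\Cheb_{d+1}(y)=2y\Cheb_d(y)-\Cheb_{d-1}(y)$. They are bounded by one on $[-1,1]$, and $\Cheb_d(y)\ge\frac12(y+\sqrt{y^2-1})^d$ for $y\ge1$. Define
\[
 S(t):=\frac{\sinh(\gamma t)}{\sinh(\gamma r)},\qquad
 Q(t):=\frac{\Cheb_k(S(t))}{\Cheb_k(S(r+1))}.
\]
Convexity of $\sinh$ on $[0,\infty)$ gives $S(r+1)\ge1+1/r$. So the denominator of $Q$ is at least $\frac12(1+1/\sqrt r)^k\ge\frac12\,2^{k/\sqrt r}\ge1/\delta$, and
\begin{equation}\label{eq:Q}
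 Q(r+1)=1,\qquad |Q(t)|\le\delta\quad\text{for }t\in[1,r].
\end{equation}

The function $S$ is a combination of $e^{\gamma t}$ and $e^{-\gamma t}$ whose coefficients have absolute sum $1/\sinh(\gamma r)\le1/\gamma$. As $\gamma\le1$, induction on the recurrence shows that $\Cheb_d(S(t))$ is a combination of the functions $e^{\omega\gamma t}$, for integers $|\omega|\le d$, whose coefficients have absolute sum at most $(3/\gamma)^d$. Since $k$ is odd, $Q$ is odd, so we may replace each exponential by its odd part:
\[
 Q(t)=\sum_{\omega=-k}^kc_\omega\sinh(\omega\gamma t),\qquad\sum_{\omega=-k}^k|c_\omega|\le(3/\gamma)^k.
\]

Let $\vz:=\frac{r+1}{m^2}\vone-\vone_{V_i}$, and define the odd function
\[
 \alpha_i(\vw):=\sum_{\omega=-k}^kc_\omega\,e^{\gamma(m^2+\omega^2\norm{\vz}^2)/2}\sin(2\pi\omega\ip{\vw}{\vz}).
\]
The entries of $\vz$ lie in $[-1,1]$, so $\norm{\vz}^2\le2m^2$. Each exponent is therefore at most $2\gamma m^2k^2\le1$, and $|\alpha_i|\le\Lambda$. By \eqref{eq:sinh} with $\vu=\omega\vz$ and $\vu'=\ox_i$,
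\[
 \E[\alpha_i(\vw)\sin(2\pi\ip{\vw}{\ox_i})]=Q(\ip{\vz}{\ox_i})=Q(r+1-\cnt{\vx_i}{V_i}),
\]
and \eqref{eq:Q} finishes the proof.
\end{proof}

We give neuron $(i,j)$ the product of the two weights:
\begin{equation}\label{eq:v}
 v_{ij}:=\frac{16\pi^2m^2}{p_i}\,\ind[(i,j)\text{ is useful}]\,\sin(2\pi\beta_{ij})\,\alpha_i(\vw_{ij}^{(0)}).
\end{equation}
Lemmas~\ref{lem:counter} and~\ref{lem:weights} show that $|v_{ij}|\le v_{\max}$ always.

\begin{lemma}[The mean of a weighted neuron]\label{lem:mean}
For every fixed batch and every $\vx\in\Xcal_m$, the expectation over the initialization and the noise satisfies
\[
 \bigl|\E[v_{ij}\phi_{ij}(\vx)]-\ind[\cnt{\vx_i}{\Zcal_i}\le r]\,\psi_i(\vx)\bigr|\le2\delta.
\]
\end{lemma}
\begin{proof}
Let $q:=\cnt{\vx_i}{\Zcal_i}$. The event $E_{ij}$, the bias $\beta_{ij}$, and the weights $\vw_{ij}^{(0)}$ are independent. So \eqref{eq:counter} and Lemma~\ref{lem:bias} give
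\begin{align*}
 \E[v_{ij}\phi_{ij}(\vx)]
 &=\E\Bigl[\ind[\vw\in W]\,\alpha_i(\vw)\cdot4\pi^2\int_I\sin(2\pi\beta)\relu(\beta-q+\ip{\vw}{\ox_i})\,d\beta\Bigr]\\
 &=\ind[q\le r]\ \E\Bigl[\ind[\vw\in W]\,\alpha_i(\vw)\bigl(\sin(2\pi\ip{\vw}{\ox_i})-1\bigr)\Bigr].
\end{align*}
The term $-1$ contributes nothing, because $W=-W$ and $\alpha_i$ is odd. In the remaining term, dropping $\ind[\vw\in W]$ changes the expectation by at most
\[
 \Lambda\,\Prob[\vw\notin W]\le\Lambda\cdot2^{m^2}\cdot2e^{-1/(32\kappa^2m^2)}\le\delta,
\]
since $\ip{\vw}{\ox_i}\sim N(0,\kappa^2m^2)$ for each of the $2^{m^2}$ values of the block. Finally, $q\le r$ implies $\cnt{\vx_i}{V_i}\le r$ because $V_i\subseteq\Zcal_i$, so Lemma~\ref{lem:weights} applies.
\end{proof}

\subsection{Finishing the proof}\label{sec:output}

Stage~1 moves each hidden parameter by at most one, so every neuron satisfies $\phi_{ij}(\vx)\le|\ip{\vw_{ij}^{(0)}}{\ox_i}|+3m^2+1$. Hence, for every fixed batch and input,
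\begin{equation}\label{eq:moment}
 \E[\phi_{ij}(\vx)^2]\le(\kappa m+3m^2+1)^2\le16m^4.
\end{equation}
Let $\Lcal(\va):=\E_{\vx\sim\Dcal}\,\ell(h^\star(\vx),\ip{\va}{\vphi(\vx)})$ be the population loss over the trained features. It is a convex function determined by Stage~1.

\begin{proposition}[A good output layer]\label{prop:features}
There is a random vector $\va^*$, determined by the batch, the initialization, and the noise, such that $\norm{\va^*}\le R_{\mathrm{out}}$ always and $\E\Lcal(\va^*)\le\varepsilon/3$.
\end{proposition}
\begin{proof}
Let $\widehat f_i:=\frac1J\sum_{j=1}^Jv_{ij}\phi_{ij}$. Fix the batch and $\vx$. By \eqref{eq:counter} and \eqref{eq:v}, the product $v_{ij}\phi_{ij}(\vx)$ is a function of the initialization and noise of neuron $(i,j)$ alone, so the $J$ summands are i.i.d. By \eqref{eq:moment}, the standard deviation of $\widehat f_i(\vx)$ is at most $4m^2v_{\max}/\sqrt J\le\delta$. Lemma~\ref{lem:mean} then gives
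\[
 \E\bigl|\widehat f_i(\vx)-\ind[\cnt{\vx_i}{\Zcal_i}\le r]\,\psi_i(\vx)\bigr|\le3\delta.
\]
Averaging also over the batch and $\vx\sim\Dcal$, and using Lemma~\ref{lem:compression}, we get $\E|\widehat f_i(\vx)-\psi_i(\vx)|\le4\delta$.

Put $\lambda:=2\log(1/\varepsilon)\le1/\varepsilon$, and take $a_0^*:=-\lambda$ and $a_{ij}^*:=2\lambda v_{ij}/J$. Then
\[
 \ip{\va^*}{\vphi}=\lambda\Bigl(-1+2\sum_{i=1}^m\widehat f_i\Bigr),\qquad
 \norm{\va^*}^2\le\lambda^2\Bigl(1+\frac{4mv_{\max}^2}J\Bigr)\le2\lambda^2\le R_{\mathrm{out}}^2.
\]
The function $\lambda(-1+2\sum_i\psi_i)$ has margin at least $\lambda$ on every input, and hence loss at most $e^{-\lambda}=\varepsilon^2$. Since $\ell$ is $1$-Lipschitz in its second argument,
\[
 \E\Lcal(\va^*)\le\varepsilon^2+8\lambda m\delta\le\frac\varepsilon4+\frac{8\varepsilon}{100}\le\frac\varepsilon3.\qedhere
\]
\end{proof}

What remains is the standard analysis of projected SGD \citep[e.g.,][]{NJLS}.

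\begin{proof}[Proof of Theorem~\ref{thm:main}]
The projection ball contains $\va^*$, so
\[
 \norm{\va^{(t+1)}-\va^*}^2\le\norm{\va^{(t)}-\va^*}^2-2\eta\ip{\vg_t}{\va^{(t)}-\va^*}+\eta^2\norm{\vg_t}^2.
\]
Given Stage~1 and the earlier steps, $\vg_t$ has mean $\nabla\Lcal(\va^{(t)})$. By convexity, the inner product therefore has expectation at least $\E[\Lcal(\va^{(t)})-\Lcal(\va^*)]$. By \eqref{eq:moment}, $\E\norm{\vg_t}^2\le\E\norm{\vphi(\vx'_t)}^2\le17m^5J$. Also $\norm{\va^{(1)}-\va^*}\le1+R_{\mathrm{out}}\le2R_{\mathrm{out}}$. Summing over $t$, applying Jensen's inequality, and substituting from Table~\ref{tab:params} gives
\[
 \E\Lcal(\va^{\mathrm{avg}})-\E\Lcal(\va^*)
 \le\frac{2R_{\mathrm{out}}^2}{\eta T}+\frac{17}2\eta m^5J
 \le11R_{\mathrm{out}}\sqrt{\frac{m^5J}T}
 \le\frac{11\varepsilon}{\sqrt{C_0}}\le\frac\varepsilon3.
\]
Thus $\E\Lcal(\va^{\mathrm{avg}})\le2\varepsilon/3$ by Proposition~\ref{prop:features}. Wherever $\hat h$ errs, the loss is at least $\log2>2/3$, so the expected error is at most $\varepsilon$.

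Each example is processed in $O(P)$ operations. By Table~\ref{tab:params}, each of $B$, $J$, and $T$ is at most $\exp(O(m^{2/3}\log^2(m/\varepsilon)))$, and hence so is $Pn$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof shows that a trained neuron holds information at two scales. The sign step contributes an integer, which locates the region where a conjunction is easy to approximate. The initialization contributes a small fractional part, which supplies random features inside that region. A periodic weight on the bias separates the two exactly.

Our argument obtains less along the way than that of \citet{Barzilai}, which represents every low-degree polynomial exactly by Gaussian ReLU features. The theorem needs only an approximation to one function of the single direction $\vz$, and this is why no eigenvalue estimates appear. The injected noise is used only in Lemma~\ref{lem:counter}, so that is the step to revisit for a noiseless version of the two-layer result.

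\section*{AI Disclosure}
The proof and the text of this paper were produced by an AI system.

\appendix

\section{Checking the Hyperparameters}\label{app:parameters}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Value\\
\midrule
$B$ & examples in Stage 1 & $\lceil C_0(m/\varepsilon)^4\rceil$\\
$J$ & width of a block & $\lceil\exp(C_0^3m^{2/3}\log^2(m/\varepsilon))\rceil$\\
$\kappa$ & scale of the initial weights & $1/(C_0m^2\log(m/\varepsilon))$\\
$\sigma$ & scale of the noise & $m^2/(C_0\sqrt{\log B})$\\
$R_{\mathrm{out}}$ & radius of the projection ball & $C_0\log(1/\varepsilon)$\\
$T$ & examples in Stage 2 & $\lceil C_0^3m^5J\log^2(1/\varepsilon)/\varepsilon^2\rceil$\\
$\eta$ & learning rate in Stage 2 & $R_{\mathrm{out}}/\sqrt{Tm^5J}$\\
\bottomrule
\end{tabular}
\caption{The hyperparameters of \citet{Barzilai}, unchanged. Any sufficiently large universal constant $C_0$ works.}\label{tab:params}
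\end{table}

\begin{lemma}[Parameter inequalities]\label{lem:hyperparameters}
If $C_0$ is large enough, then \eqref{eq:params} holds for all $m\ge2$ and $\varepsilon\in(0,1/4)$.
\end{lemma}
\begin{proof}
Write $\rho:=\log(m/\varepsilon)>2$ and assume $C_0\ge200$. In this proof, the constants in $O(\cdot)$ do not depend on $C_0$, $m$, or $\varepsilon$.

The first inequality holds because $\delta B\ge C_0m^3/100\ge s$. Next, $\log(1/\delta)=O(\rho)$, so $k=O(m^{2/3}\rho)$. As $\gamma=4\pi^2/(C_0m^2\rho)^2$, we get $\gamma m^2k^2=O(C_0^{-2})$, which gives the second inequality.

Both $\log(3/\gamma)$ and $\log B$ are $O(\rho\log C_0)$. Hence $\log\Lambda=O(\log C_0)\,m^{2/3}\rho^2$, and
\begin{align*}
 \log\bigl(2^{m^2+1}\Lambda/\delta\bigr)&=O(\log C_0)\,m^2\rho^2,
 &\text{whereas}\quad\frac1{32\kappa^2m^2}&=\frac{C_0^2}{32}\,m^2\rho^2;\\
 \log\bigl(4m^2v_{\max}/\delta\bigr)&=O(C_0^2\log C_0)\,m^{2/3}\rho^2,
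 &\text{whereas}\quad\log\sqrt J&\ge\frac{C_0^3}2\,m^{2/3}\rho^2.
\end{align*}
For large $C_0$, the quantity on the right dominates in each line. These are the third and fourth inequalities.
\end{proof}

\end{document}
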